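# Learning exact rational expectations by backpropagation in growing neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the static model $p_t=G(p_t^e,x_t)+\varepsilon_t$ with bounded i.i.d. shocks and $G$ Lipschitz in the expectation. Agents train all weights of a sigmoid network by unprojected backpropagation with gain $t^{-\kappa}$, $3/4<\kappa\le1$, and add random hidden units at a suitable pace. Suppose that large expectations feed back less than one for one. If the equilibrium is unique, forecasts converge to it almost surely in $L^2$; for the gain $1/t$, logarithmically many units suffice. With any number of equilibria, the mean-squared error almost surely tends to its rational expectations value outside a set of periods of density zero. This second result requires a regressor density bounded above and below on a convex body, polynomial tails for the new weights, suitable polynomial growth of the network, and $\kappa$ equal or close to one. With nondegenerate noise and continuously differentiable feedback, any limit of the forecasts satisfies $G_p\le1$ in almost every state.

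*JEL classification:* C45; D83; D84

*Keywords:* Adaptive learning; Backpropagation; Multiple equilibria; Rational expectations

## 1. Introduction

A rational expectations equilibrium is more credible if agents can discover it from data, even though their own forecasts move those data. In the linear cobweb model, least squares learning succeeds when the coefficient $\alpha$ on the expected price is below one (Bray and Savin, 1986; Marcet and Sargent, 1989). In a nonlinear model the agents must also discover a functional form, and a wrong choice leads to incorrect beliefs (Kuan and White, 1994).

Heinemann (2000) gave the agents a neural network of fixed size, trained by backpropagation. His main result, Proposition 3.3, is a necessary condition: in the cobweb model, convergence to a local minimizer of the mean-squared error has positive probability only if $\alpha<1$. He identified three obstacles to a positive result. Almost sure convergence seemed to require a projection facility. The limit might be only a local minimizer. With nonlinear feedback it might not even be that. His footnote 21 notes the absence of results for growing networks under feedback.

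The closest positive result is that of Chen and White (1998). They obtain rational expectations under stability conditions, using nonparametric stochastic approximation in a Hilbert space. Their procedures update the forecast function directly and do not train hidden units. Ashwin et al. (2025) derive stability conditions for neural network learning in dynamic economies. Without feedback, growing networks are consistent when fitted by global least squares (White, 1990) or by gradient descent (Ji et al., 2021; Drews and Kohler, 2023). In these results the network is fitted anew for each sample size and the loss is convex in the prediction.

This paper keeps Heinemann's algorithm and his general reduced form. The only change is that hidden units are added over time, with zero output weights and random inner weights. We follow a single run with gain $t^{-\kappa}$, $3/4<\kappa\le1$, under the growth condition (7) below. There is no projection, penalty, rescaling or restart. Call the feedback *dissipative* if large expectations feed back less than one for one. We prove three results.

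1. If the feedback is dissipative and the equilibrium is unique, it is learned exactly, with probability one and from any initial network (Proposition 3.3). Neither contraction nor monotonicity is assumed.
2. If the feedback is dissipative, forecasts approach the set of equilibria outside a sparse set of periods, however many equilibria there are (Proposition 4.3). This needs the stronger Assumption R on the regressors, the new weights, the gain and the growth rate, but nothing more about $G$.
3. With smooth feedback and nondegenerate noise, an equilibrium with $G_p>1$ on a set of states of positive probability is almost surely not the limit (Proposition 4.4). In the cobweb model, $\alpha<1$ is then necessary and sufficient for almost sure learning (Proposition 4.5).

The second result is the main one. We know of no earlier result of this kind for backpropagation. A small gradient shows only that the forecast bias is nearly uncorrelated with each hidden unit, and without convexity the bias could remain large by oscillating. We show that the network cannot create oscillations finer than those it can also correct.

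Several ingredients are borrowed. Adding units during training goes back at least to Ash (1989). Our potential is of the same type as the matching loss of Auer et al. (1996), and homogeneity in the weights is used for temporal-difference learning by Brandfonbrener and Bruna (2020). The comparison with a kernel follows Jacot et al. (2018), and the random feature estimate follows Bach (2017) and Rudi and Rosasco (2017). The Fourier calculation is of the kind used in ridgelet analysis (Candès, 1999). The third result is modeled on Pemantle (1990), with a coupling of two runs as in Jin et al. (2017).

Section 2 describes the model. Section 3 treats a unique equilibrium and Section 4 multiple equilibria. Each proposition is proved in the text preceding it, and quoted results are labeled as theorems.

## 2. The model

### 2.1. The reduced form

The endogenous variable is determined by
$$p_t=G(p^e_t,x_t)+\varepsilon_t .\tag{1}$$
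Throughout, the pairs $(x_t,\varepsilon_t)$ are i.i.d., and $x_t$ has law $\mu$ on a compact set $X\subset\mathbb R^k$. The error is bounded, with $E[\varepsilon_t|x_t]=0$ and variance $\sigma^2$. The function $G$ is measurable and Lipschitz in $p$ uniformly in $x$, and $G(0,\cdot)$ is bounded. The cobweb model is the case $G(p,x)=\alpha p+g(x)$ with $\alpha\neq1$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Positive constants $C,c$ may change from line to line, and $\asymp$ means equality up to such constants. Bounds written with $O$ and $o$ may depend on the sample path.

Put $\psi(p,x)=p-G(p,x)$, and write $\psi(h)$ for the function $x\mapsto\psi(h(x),x)$. The set of rational expectations equilibria is
$$\mathcal R=\{\phi\in L^2(\mu):\psi(\phi)=0\}.$$
The feedback is *dissipative* if there are $c_1,c_2>0$ with
$$p\,\psi(p,x)\ge c_1p^2-c_2\qquad\text{for all }p,x.\tag{2}$$
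This holds for every bounded $G$. In the cobweb model it means $\alpha<1$.

Under (2), the zero sets $Z(x)$ of $\psi(\cdot,x)$ are nonempty, compact and uniformly bounded. The equilibria are their measurable selections. If $Z(x)$ has several points, there can be a continuum of equilibria.

We will use the following observation. Assume (2), and let $U(p,x)\ge0$ be measurable and continuous in $p$. Suppose that for almost every $x$ it vanishes only on $Z(x)$ and satisfies $p^2\le C(1+U)$. Then
$$\int U(h_n(x),x)\,d\mu\to0\quad\Longrightarrow\quad\operatorname{dist}(h_n,\mathcal R)\to0.\tag{3}$$
Indeed, every subsequence has a further subsequence along which the integrands tend to zero almost everywhere and have an integrable majorant. Along it, $h_n(x)$ is bounded and its limit points lie in $Z(x)$. Selecting a nearest point of $Z(x)$ measurably and using dominated convergence gives (3).

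### 2.2. Growing hidden layer networks

Let $S(z)=1/(1+e^{-z})$ and $S_w(x)=S(w\cdot(1,x))$ for $w\in\mathbb R^{k+1}$. The agents use the network
$$f(x,\theta)=q_0+\sum_{i\ge1}q_iS_{w_i}(x).\tag{4}$$
Here $\theta$ lists all weights, $\mathbf q=(q_0,q_1,\dots)$ lists the output weights, and $|\cdot|$ is the Euclidean or $\ell^2$ norm. In period $t$ the constant and the units $i\le m_t$ are *active*, where $1\le m_1\le m_2\le\cdots$ is deterministic.

Let $W_1,W_2,\dots$ be i.i.d., independent of the data, with a law $\nu$ whose support has nonempty interior. The constant and the first $m_1$ units start from arbitrary fixed weights. Every other unit rests at $(q_i,w_i)=(0,W_i)$ until it becomes active. Let $\theta^\circ$ be the point with $\mathbf q=0$ and $w_i=W_i$ for all $i$.

**Theorem 2.1** (Cybenko, 1989; Hornik et al., 1989). *The functions $S_w$, $w\in\mathbb R^{k+1}$, span a dense subspace of $C(X)$.*

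For $h\in L^2(\mu)$ the map $w\mapsto\langle h,S_w\rangle$ is real analytic. Hence the $S_w$ with $w\in\operatorname{supp}\nu$ already span a dense subspace of $L^2(\mu)$. Define
$$K_x(y)=\int S_w(x)S_w(y)\,d\nu(w),\qquad Kh=\int h(x)K_x\,d\mu(x).$$
The operator $K$ is compact. Since $\langle h,Kh\rangle=\int\langle h,S_w\rangle^2d\nu$, it is also positive and injective.

### 2.3. The objective of learning and a potential

A forecast function $h$ has mean-squared error
$$\operatorname{MSE}(h)=\sigma^2+\|\psi(h)\|^2,$$
which equals $\sigma^2$ exactly on $\mathcal R$. Heinemann shows that backpropagation does not in general follow the gradient of this criterion. He also states that its mean dynamics, his equation (15), is not a gradient system. It does, however, have a different potential. Put
$$\Psi(p,x)=\int_0^p\psi(z,x)\,dz,\qquad V(h)=\int\Psi(h(x),x)\,d\mu .$$
Then
$$E\{\nabla_\theta f\,[G(f,x)+\varepsilon-f]\}=-\nabla_\theta V(f(\cdot,\theta)).\tag{5}$$
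The functional $V$ need not be convex. It always satisfies $|V(h)|\le C(1+\|h\|^2)$, and under (2) it satisfies $V(h)\ge c\|h\|^2-C$.

## 3. Learning of exact rational expectations

Write $f_t=f(\cdot,\theta_t)$. The agents forecast $p_t^e=f_t(x_t)$, observe $e_t=p_t-p_t^e$, and update by
$$\theta_{t+1}=\theta_t+\gamma_te_t\nabla f(x_t,\theta_t),\tag{6}$$
where the gradient is taken with respect to the active weights. The gains are deterministic, with $\gamma_t\asymp t^{-\kappa}$ and $3/4<\kappa\le1$. Put $T_t=\sum_{j\le t}\gamma_j$ and $\eta_t=\gamma_tm_t$. We assume throughout that
$$m_t\ge cT_t,\qquad\sum_t\eta_t^2<\infty.\tag{7}$$
For $\kappa=1$ this allows $m_t\asymp\log(1+t)$, and also $m_t\asymp t^b$ with $0<b<1/2$. Note that $\sum\eta_t=\infty$ and that $t\eta_t^2\le C\sum_{j=t}^{2t}\eta_j^2\to0$.

Let $E_t$ denote expectation given all $W_i$ and the data before period $t$. Define
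$$r_t=\psi(f_t),\qquad d_t=\int r_t(x)\nabla f(x,\theta_t)\,d\mu,\qquad V_t=V(f_t).$$
Then $e_t=\varepsilon_t-r_t(x_t)$ and
$$\theta_{t+1}-\theta_t=-\gamma_td_t+M_{t+1}-M_t,\tag{8}$$
where $M$ is an $\ell^2$-valued martingale. For fixed $t$, the output weights and all increments are bounded by deterministic constants, so the expectations below exist.

### 3.1. Stability without projection

We first control the algorithm on the event $B=\{\sup_t\|f_t\|<\infty\}$, and show that (2) implies $P(B)=1$.

**Theorem 3.1** (Robbins and Siegmund, 1971). *Let $U_t,a_t,b_t,c_t\ge0$ be adapted, with $E_tU_{t+1}\le(1+a_t)U_t+b_t-c_t$. Almost surely on $\{\sum(a_t+b_t)<\infty\}$, $U_t$ converges and $\sum c_t<\infty$.*

We also use two standard martingale facts. A square-integrable martingale in a Hilbert space converges almost surely where the sum of its conditional variances is finite. Where that sum diverges, a real martingale is almost surely of smaller order than its partial sums.

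Put $u_t=1+\|f_t\|^2$ and $N_t=m_t+|\mathbf q_t|^2$. Then $E_te_t^2+\|r_t\|^2\le Cu_t$. As $f$ is linear in $\mathbf q$,
$$E_t|\mathbf q_{t+1}|^2\le|\mathbf q_t|^2-2\gamma_t\langle r_t,f_t\rangle+C\gamma_t\eta_tu_t .$$
The right side is always at most $|\mathbf q_t|^2+C\gamma_tu_t$. Under (2) it is at most $|\mathbf q_t|^2-c\gamma_tu_t+C\gamma_t$ for large $t$.

Since $\kappa>3/4$, there is $\epsilon>0$ such that $\sum\gamma_t^2T_t^{2+2\epsilon}<\infty$ and $\gamma_tT_t^{2+2\epsilon}$ is bounded. Also $\sum\gamma_t/T_t^{1+\epsilon}<\infty$. Theorem 3.1, applied to $|\mathbf q_t|^2/T_t^{1+\epsilon}$, gives
$$|\mathbf q_t|^2=O(T_t^{1+\epsilon}),\qquad\sum_t\gamma_tu_t/T_t^{1+\epsilon}<\infty .$$
This holds almost surely on $B$, and with probability one under (2). In both cases it follows that
$$\sum_t\omega_t<\infty,\qquad\text{where }\omega_t=\gamma_t^2\big(N_t^2+|\mathbf q_t|^2u_t\big).\tag{9}$$

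In one step, $q_i$ moves by at most $\gamma_t|e_t|$ and $w_i$ by at most $C\gamma_t|e_t||q_i|$. The derivatives of $S$ are bounded, and $\sum_i(|q_i|+|q_i|^3)\le CN_t|\mathbf q_t|$. Thus, uniformly on $X$,
$$|f_{t+1}-f_t|\le C\gamma_t|e_t|N_t,$$
$$|f_{t+1}-f_t-\nabla f(\cdot,\theta_t)\cdot(\theta_{t+1}-\theta_t)|\le C\gamma_t^2e_t^2N_t|\mathbf q_t|.$$
Since $\psi$ is Lipschitz and $N_t|\mathbf q_t|\sqrt{u_t}\le N_t^2+|\mathbf q_t|^2u_t$, we obtain
$$V_{t+1}-V_t=-\gamma_t|d_t|^2+d_t\cdot(M_{t+1}-M_t)+R_t,\qquad E_t|R_t|\le C\omega_tu_t.\tag{10}$$
Under (2) we have $V_t+C\asymp u_t$ for a suitable $C$. Theorem 3.1 applied to $V_t+C$ then gives $P(B)=1$.

Now work on $B$, without assuming (2). By (9) and Theorem 3.1, $\sum|R_t|<\infty$. The martingale term in (10) has conditional variance at most $C\gamma_t^2N_tu_t|d_t|^2$, and $\gamma_tN_tu_t\to0$. If $\sum\gamma_t|d_t|^2$ diverged, (10) would therefore force $V_t\to-\infty$, which is impossible on $B$. So the series converges, and so does $V_t$.

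The martingale $M_t$ converges because $\sum\gamma_t^2N_tu_t<\infty$. Finally,
$$\Big|\sum_{j=n}^{t}\gamma_jd_j\Big|^2\le\Big(\sum_{j=n}^t\gamma_j\Big)\sum_{j\ge n}\gamma_j|d_j|^2,\tag{11}$$
and the last factor tends to zero as $n\to\infty$. Together with (8), this proves:

**Proposition 3.2.** *Almost surely on $B$, the sequences $V_t$ and $M_t$ converge, $\sum\gamma_t|d_t|^2<\infty$, and $|\theta_t-\theta^\circ|^2=o(T_t)$. If the feedback is dissipative, $P(B)=1$.*

The weights themselves need not stay bounded.

### 3.2. Convergence to a unique equilibrium

We continue on $B$. Since $\sum\gamma_t/T_t=\infty$, there is a random sequence of periods along which $T_t|d_t|^2\to0$. Along it, linearity in $\mathbf q$ gives
$$|\langle r_t,f_t\rangle|\le|\mathbf q_t||d_t|\to0 .$$

Fix $w\in\operatorname{supp}\nu$ and $\epsilon>0$. By the strong law, applied to a countable base of balls, the fraction of active units with $|W_i-w|<\epsilon$ is eventually bounded away from zero. By Proposition 3.2, only $o(T_t)=o(m_t)$ units are at distance $\epsilon$ or more from their $W_i$. So for large $t$ some active unit has $|w_i-w|<2\epsilon$. As $\langle r_t,S_{w_i}\rangle$ is a coordinate of $d_t$,
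$$|\langle r_t,S_w\rangle|\le|d_t|+C\epsilon\|r_t\| .$$
These $S_w$ span a dense subspace and $r_t$ is bounded. Hence, along the chosen periods,
$$\langle r_t,f_t\rangle\to0\qquad\text{and}\qquad\langle r_t,h\rangle\to0\quad\text{for every }h\in L^2(\mu).\tag{12}$$

Suppose that (2) holds and $\mathcal R=\{\phi\}$. Then $Z(x)=\{\phi(x)\}$ for almost every $x$, so $\psi(p,x)$ has the sign of $p-\phi(x)$. By (12), and by (3) with $U=\psi(p,x)(p-\phi(x))$, we have $f_t\to\phi$ along the chosen periods. The limit of $V_t$ is therefore $V(\phi)$. Applying (3) to the whole sequence, with $U=\Psi(p,x)-\Psi(\phi(x),x)$, gives:

**Proposition 3.3.** *Suppose that the feedback is dissipative and that the equilibrium $\phi$ is unique. Under (6) and (7), from any initial network, $\|f_t-\phi\|\to0$ and $\operatorname{MSE}(f_t)\to\sigma^2$ almost surely.*

Thus logarithmic growth removes all three obstacles when $\kappa=1$. The law $\mu$ is arbitrary, and $\phi$ need not be continuous.

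## 4. Models with multiple equilibria

Without uniqueness, (12) is not enough. We want to test $r_t$ against itself, and this test function changes with $t$. Sections 4.1 and 4.2 use the following assumption.

**Assumption R.**

(a) $X$ is convex with nonempty interior, and $\mu$ has a Lebesgue density bounded above and away from zero on $X$.

(b) $\nu$ has a density $\asymp(1+|w|)^{-2s}$ on $\mathbb R^{k+1}$, where $s>(k+1)/2$.

(c) $m_t\asymp t^b$, where $(4s-1)(1-\kappa)<b<\kappa-1/2$.

Every multivariate Student law satisfies (b). Condition (c) implies (7) and can be met when $\kappa>1-1/(8s)$. For the gain $1/t$ it reads $0<b<1/2$.

### 4.1. The resolution of the network

For $0<\lambda\le1$ define the norm
$$[h]_\lambda=\sqrt\lambda\,\|(K+\lambda)^{-1/2}h\| .$$
It measures the part of $h$ that lies in eigenspaces of $K$ with eigenvalues of order $\lambda$ or less. We have $[h]_\lambda\le\|h\|$, and $[h]_\lambda\to0$ as $\lambda\to0$ because $K$ is injective. We will show that hidden units are uniformly small in this norm, and that smallness survives nonlinear transformations.

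Let $H^a$ denote the Sobolev space of order $a$ on $\mathbb R^k$. The first step is to prove
$$\langle r,Kr\rangle\asymp\|r\mu\|^2_{H^{-s}},\qquad r\in L^2(\mu).\tag{13}$$
Put $\rho=r\mu$, $A=\|\rho\|_{H^{-s}}$ and $n=\lceil s\rceil$. Let $X$ lie in the open ball of radius $R$ about zero. For smooth $h$, the integral $|\int h\,d\rho|$ is at most $CA$ times the $C^n$ norm of $h$ on that ball. In particular,
$$|\hat\rho(0)|\le CA,\qquad|\hat\rho(\xi)-\hat\rho(0)|\le CA|\xi|\quad\text{for }|\xi|\le1 .$$
Write $w=(y,v)$ and $F(y,v)=\int S(y+v\cdot x)\,d\rho(x)$, so that
$$\langle r,Kr\rangle\asymp\iint F(y,v)^2(1+|y|+|v|)^{-2s}dy\,dv .$$

*Upper bound.* The Fourier transform of $S'$ is $\pi\zeta/\sinh\pi\zeta$. So the transform in $y$ of $F(y,v)-\hat\rho(0)S(y)$ has modulus $\pi|\hat\rho(\zeta v)-\hat\rho(0)|/|\sinh\pi\zeta|$. Drop $|y|$ from the weight, apply Plancherel's identity, and substitute $\xi=\zeta v$. This gives
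$$\langle r,Kr\rangle\le CA^2+C\int|\hat\rho(\xi)-\hat\rho(0)|^2J(|\xi|)\,d\xi,$$
where
$$J(z)=\int_0^\infty\frac{\zeta^{-k}(1+z/\zeta)^{-2s}}{\sinh^2\pi\zeta}\,d\zeta\le C\min\{z^{-k-1},z^{-2s}\}.$$
The first bound on $J$ uses $\sinh\pi\zeta\ge\pi\zeta$, and the second uses $1+z/\zeta\ge z/\zeta$. Both resulting integrals converge because $2s>k+1$. Splitting at $|\xi|=1$ yields $\langle r,Kr\rangle\le CA^2$.

*Lower bound.* Let $\tilde S(y)=S(y+1)-S(y)$ and
$$D(y,v)=F(y+1,v)-F(y,v)=\int\tilde S(y+v\cdot x)\,d\rho(x).$$
The transform of $\tilde S$ does not vanish on $[1,2]$. Plancherel's identity, restricted to these frequencies, gives
$$\iint D^2(1+|v|)^{-2s}dy\,dv\ge cA^2 .$$
The function $\tilde S$ and its derivatives are $O(e^{-|y|})$, so $|D|\le CA(1+|v|)^ne^{R|v|-|y|}$. The region $|y|\ge(R+1)|v|+L$ therefore contributes at most $CA^2e^{-2L}$, which is below $cA^2/2$ for a large fixed $L$. On the remaining region, $1+|v|\asymp1+|y|+|v|$. Since $D^2\le2F(y+1,v)^2+2F(y,v)^2$, that region contributes at most $C\langle r,Kr\rangle$. This proves (13).

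It follows that, uniformly in $\lambda$,
$$[h]_\lambda\asymp\inf_{g\in H^s}\big\{\|h-g\|+\sqrt\lambda\,\|g\|_{H^s}\big\}.\tag{14}$$
Indeed, the dual norms of the two sides are
$$\big(\|r\|^2+\lambda^{-1}\langle r,Kr\rangle\big)^{1/2}\quad\text{and}\quad\max\{\|r\|,\lambda^{-1/2}\|r\mu\|_{H^{-s}}\},\tag{15}$$
and these are equivalent by (13). Cutting off frequencies above $\lambda^{-1/(2s)}$ in (14) gives
$$[h]_\lambda\le C\lambda^{a/(2s)}\|h\|_{H^a},\qquad0\le a\le s.\tag{16}$$

Now let $h$ be $S_w$ or one of its partial derivatives in $w$, multiplied by a fixed smooth cutoff equal to one on $X$. Uniformly in $w$, the function $h$ is bounded and its gradient in $x$ is bounded in $L^1(\mathbb R^k)$. For the latter, integrate in the direction of $v$ and use that $S'$ and $S''$ are integrable. Consequently
$$\int|h(x+y)-h(x)|^2dx\le C\min\{|y|,1\}.$$
Integrating against $|y|^{-k-2a}dy$ bounds $h$ in $H^a$ for $0<a<1/2$, and (16) applies.

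Next, let $h_j$ be bounded in $L^2(\mu)$, with $\lambda_j\to0$ and $[h_j]_{\lambda_j}\to0$. By (14) there are $g_j$ with
$$\|h_j-g_j\|+\sqrt{\lambda_j}\,\|g_j\|_{H^s}\to0 .$$
A bounded Lipschitz domain has one extension operator that is bounded in every Sobolev norm of integer order $\ge0$ (Stein, 1970, Chapter VI). By interpolation and Hölder's inequality,
$$\|g\|_{H^1(X)}\le C\|g\|^{1-1/s}\|g\|_{H^s}^{1/s}.$$
Hence $\lambda_j^{1/(2s)}\|g_j\|_{H^1(X)}\to0$. If $\chi$ is Lipschitz on $\mathbb R\times X$, then
$$\|\chi(g_j)\|_{H^1(X)}\le C(1+\|g_j\|_{H^1(X)}),\qquad\|\chi(h_j)-\chi(g_j)\|\to0.$$
Extend $\chi(g_j)$ to $\mathbb R^k$ and apply (16) with $a=1$. We have shown:

**Proposition 4.1.** *Let Assumptions R(a) and R(b) hold.*

*(i) For every $0<a<1/(2s)$, $[S_w]_\lambda^2+\sum_{l=0}^k[\partial S_w/\partial w_l]_\lambda^2\le C\lambda^a$, uniformly in $w$ and $\lambda$.*

*(ii) If $h_j$ is bounded in $L^2(\mu)$, $\lambda_j\to0$ and $[h_j]_{\lambda_j}\to0$, then $[\chi(h_j)]_{\lambda_j}\to0$ for every Lipschitz function $\chi$ on $\mathbb R\times X$.*

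### 4.2. Asymptotic rationality

Assume (2) and Assumption R. Put $\tau_t=t^{b+1-\kappa}\asymp t\gamma_tm_t$. We show that the gradient $d_t$ detects bias down to the level $1/\tau_t$, and that the bias below that level vanishes.

By R(c) we can choose $0<a<1/(2s)$ and $\beta>b+1-\kappa$ such that
$$\beta(1-a)+1-\kappa<b .$$
Put $\lambda_t=t^{-\beta}$ and $Q_t=(K+\lambda_t)^{-1/2}$. By Proposition 4.1(i), with $F_t=C\lambda_t^{a-1}\ge1$,
$$\|Q_tS_w\|^2\le F_t,\qquad\|Q_t(S_w-S_{w'})\|^2\le F_t|w-w'|^2.\tag{17}$$
Both $F_tT_t/m_t$ and $\lambda_t\tau_t$ are bounded by a constant times a negative power of $t$.

**Theorem 4.2** (Minsker, 2017, Theorem 3.1 and Section 3.2). *Let $Z_1,\dots,Z_m$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose that $\|Z_i\|\le U$ and that $\Sigma=\sum EZ_i^2$ satisfies $0<\|\Sigma\|\le v$. For $z\ge U+\sqrt v$,*
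$$P\Big(\Big\|\sum Z_i\Big\|>z\Big)\le14\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{z^2/2}{v+zU/3}\Big).$$

*Step 1: the trained units represent $K$.* Apply the theorem to $Z_i=Q_t(S_{W_i}\otimes S_{W_i}-K)Q_t$, $i\le m_t$. We may take $U=F_t$ and $v=m_tF_t$, and we have $\operatorname{tr}EZ_i^2\le F_t^2$. If $h$ is a leading unit eigenvector of $K$, then
$$\|EZ_i^2\|\ge E\langle Z_ih,h\rangle^2\ge c\operatorname{Var}\big(\langle S_{W_i},h\rangle^2\big).$$
This variance is positive, because $\langle S_w,h\rangle$ is continuous, is not identically zero, and tends to zero as the intercept tends to $-\infty$. With $z=m_t/4$, the probability bound is $CF_t^2e^{-cm_t/F_t}$, which is summable. So almost surely $\|\sum Z_i\|\le m_t/4$ for all large $t$.

Let $\Phi_\theta:\mathbb R^{m_t}\to L^2(\mu)$ send the $i$th basis vector to $S_{w_i}$. By (17), $\|Q_t(\Phi_\theta-\Phi_{\theta'})\|\le\sqrt{F_t}\,|\theta-\theta'|$. Since $F_tT_t=o(m_t)$, for all large $t$ we obtain
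$$\big\|Q_t\big(m_t^{-1}\Phi_\theta\Phi_\theta^*-K\big)Q_t\big\|\le\tfrac12\qquad\text{whenever }|\theta-\theta^\circ|^2\le T_t.\tag{18}$$
In particular $\|Q_t\Phi_\theta\|^2\le2m_t$. By Proposition 3.2, (18) eventually applies to $\theta_t$. As $\Phi_{\theta_t}^*r_t$ is a subvector of $d_t$, it gives
$$\langle r_t,Kr_t\rangle\le2|d_t|^2/m_t+\lambda_t\|r_t\|^2.\tag{19}$$

*Step 2: the forecast has no fine oscillations.* Let $n$ be large and $n\le t\le2n$. Split $f_t-f_n$ into the changes due to $q_0$, to the other output weights, and to the inner weights. The constant function $1$ equals $2S_0$. Using (17) and (18) with index $2n$, we get
$$\|Q_{2n}(f_t-f_n)\|\le\big(2\sqrt{F_{2n}}+\sqrt{2m_{2n}}+\sqrt{F_{2n}}\,|\mathbf q_n|\big)|\theta_t-\theta_n|\le C\sqrt{m_n}\,|\theta_t-\theta_n|.$$
By (8), (11), the convergence of $M_t$ and $n\gamma_n\ge c$, we have $|\theta_t-\theta_n|=o(\sqrt{n\gamma_n})$, uniformly in these $t$. Thus
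$$\|Q_{2n}(f_t-f_n)\|\le\epsilon_n\sqrt{\tau_n},\qquad\text{with }\epsilon_n\to0 .$$
For $y\ge0$ we have $\lambda/(y+\lambda)\le\max\{\lambda,\lambda_{2n}\}/(y+\lambda_{2n})$. Hence $[h]_\lambda\le(\sqrt\lambda+\sqrt{\lambda_{2n}})\|Q_{2n}h\|$. Fix a large $n_0$ and sum the increments over the blocks that start at $n=2^jn_0\le t$:
$$[f_t]_{1/\tau_t}\le[f_{n_0}]_{1/\tau_t}+\sum_n\epsilon_n\Big(\sqrt{\tau_n/\tau_t}+\sqrt{\lambda_{2n}\tau_n}\Big)\le[f_{n_0}]_{1/\tau_t}+C\sup_{n\ge n_0}\epsilon_n .$$
The last step sums two geometric series. Letting first $t$ and then $n_0$ tend to infinity gives
$$[f_t]_{1/\tau_t}\to0.\tag{20}$$

*Step 3: a test function for the bias.* Choose $L\ge1$ with $p\psi(p,x)\ge c_1p^2/2$ for $|p|\ge L$. Let $\bar p$ be the projection of $p$ onto $[-L,L]$, and put
$$\chi(p,x)=\psi(\bar p,x)+p-\bar p .$$
For $|p|\le L$ we have $\chi=\psi$. For $|p|\ge L$ both functions have the sign of $p$ and size $\asymp|p|$. Hence $\psi\chi\ge c\psi^2$.

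There are Lipschitz functions $\tilde\chi$ on $\mathbb R\times X$ that make $\int\sup_p|\chi-\tilde\chi|^2d\mu$ arbitrarily small. To construct one, interpolate $\psi$ linearly in $p$ on a fine grid in $[-L,L]$. Then replace its finitely many sections at the grid points by smooth approximations in $L^2(\mu)$. Since $[\cdot]_\lambda\le\|\cdot\|$, Proposition 4.1(ii) and (20) imply $[\chi(f_t)]_{1/\tau_t}\to0$.

*Step 4: conclusion.* By (15), (19) and the boundedness of $\|r_t\|$,
$$c\|r_t\|^2\le\langle r_t,\chi(f_t)\rangle\le[\chi(f_t)]_{1/\tau_t}\big(\|r_t\|^2+\tau_t\langle r_t,Kr_t\rangle\big)^{1/2}\le o(1)\big(1+t\gamma_t|d_t|^2\big)^{1/2}.$$
So for each $j$, every sufficiently late period with $\|r_t\|\ge1/j$ satisfies $1/t\le\gamma_t|d_t|^2$. By Proposition 3.2, the reciprocals of these periods are summable. Choose $n_j$ so that their sum from $n_j$ on is at most $2^{-j}$, and put
$$\mathcal E=\bigcup_j\{t\ge n_j:\|r_t\|\ge1/j\}.$$
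Outside $\mathcal E$ we have $\|r_t\|\to0$, and (3) applies with $U=\psi^2$.

By Kronecker's lemma $\mathcal E$ has density zero, so the time averages of $\|r_t\|^2$ tend to zero. The conditional variance of $r_t(x_t)^2$ is at most $\|r_t\|^2\sup_Xr_t^2=O(m_tT_t)=O(\sqrt t)$. By the martingale strong law, the time averages of $r_t(x_t)^2$ also tend to zero. Recalling that $e_t=\varepsilon_t-r_t(x_t)$, we arrive at the main result.

**Proposition 4.3.** *Suppose that the feedback is dissipative and that Assumption R holds. Under (6), from any initial network, there is almost surely a set of periods $\mathcal E$ with $\sum_{t\in\mathcal E}1/t<\infty$ such that*
$$\operatorname{MSE}(f_t)\to\sigma^2\quad\text{and}\quad\operatorname{dist}(f_t,\mathcal R)\to0\qquad(t\to\infty,\ t\notin\mathcal E).$$
*Moreover, with all periods included,*
$$\frac1n\sum_{t=1}^n(p_t-p_t^e)^2\to\sigma^2\qquad\text{almost surely.}$$

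In the long run the agents forecast as accurately as they would in a rational expectations equilibrium. No particular equilibrium has been assumed to be stable, isolated or continuous.

### 4.3. Unstable equilibria

We now drop (2) and Assumption R. Suppose instead that $G$ is continuously differentiable in $p$ and that $\operatorname{Var}(\varepsilon_t|x_t)>0$ almost surely. Let $\phi\in\mathcal R$ be *unstable*, in the sense that $\alpha(x)=G_p(\phi(x),x)$ exceeds one on a set of positive measure. We show that two runs which differ in a single late shock are unlikely both to stay near $\phi$.

*Step 1: the unstable directions.* On $\mathcal H=L^2(\mu)\oplus\ell^2$ define the compact operator
$$\mathsf A(h,z)=\big(K((\alpha-1)h),0\big).$$
Since $K^{1/2}$ has dense range, the compact self-adjoint operator $K^{1/2}(\alpha-1)K^{1/2}$ has a positive eigenvalue. Applying $K^{1/2}$ to an eigenvector shows that $\mathsf A$ has the same eigenvalue. Choose $0<\rho_1<\rho_2$ below it so that no spectral value has real part in $[\rho_1,\rho_2]$. Let $\mathcal H=\mathcal H^+\oplus\mathcal H^-$ be the corresponding spectral splitting. Then $\mathcal H^+\ne0$ and $0\oplus\ell^2\subset\mathcal H^-$.

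Give $\mathcal H^+$ and $\mathcal H^-$ the squared norms
$$\int_0^\infty\|e^{-z(\mathsf A-\rho_2)}y\|^2dz\qquad\text{and}\qquad\int_0^\infty\|e^{z(\mathsf A-\rho_1)}y\|^2dz,$$
and declare them orthogonal. This defines an equivalent Hilbert norm $|\cdot|_*$ with
$$(\mathsf Ay,y)_*\ge\rho_2|y|_*^2\ \text{ on }\mathcal H^+,\qquad(\mathsf Ay,y)_*\le\rho_1|y|_*^2\ \text{ on }\mathcal H^-.\tag{21}$$
Identify $K_x$ with $(K_x,0)$. If $K_x^+=0$ for almost every $x$, the range of $\mathsf A$ would lie in $\mathcal H^-$, contrary to (21). So $|K_x^+|_*$ is bounded away from zero on some set $X_0$ with $\mu(X_0)>0$. Multiplying the norm on $\mathcal H^-$ by a small constant, we arrange that $|K_x^-|_*\le|K_x^+|_*/4$ on $X_0$.

Let $\delta\in(0,1)$ be a small number, fixed below. The constants $C$ do not depend on it. By bounded convergence there is $\varrho>0$ such that $\|G_p(h)-\alpha\|\le\delta$ whenever $\|h-\phi\|\le\varrho$.

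*Step 2: one update.* By the uniform strong law, $m^{-1}\sum_{i\le m}S_{W_i}(x)S_{W_i}(y)\to K_x(y)$ uniformly on $X\times X$, almost surely. Condition on a realization of the $W_i$ with this property. For $x\in X$ and a scalar $z$, put
$$\Lambda(\theta,z)=\big(f(\cdot,\theta+z\nabla f(x,\theta))-f(\cdot,\theta),\ z\nabla f(x,\theta)\big)\in\mathcal H .$$
Consider the convex region $|\theta-\theta^\circ|^2\le\delta^2T_t$, $|z|\le(1+\sqrt{T_t})^{-1}$, with the inactive weights held fixed. We claim that for large $t$, uniformly on this region and in $x$,
$$|\partial_z\Lambda-m_tK_x|_*\le C\delta m_t,\qquad\|\partial_\theta\Lambda\|\le C\delta m_t|z|.\tag{22}$$

A unit $(q,w)$ receives the new inner weight $w+zq\nabla_wS_w(x)$. Write $w(\zeta)=w+\zeta zq\nabla_wS_w(x)$. At the point $y$, the unit contributes $z\Gamma$ to the first component of $\Lambda$, where
$$\Gamma=S_w(x)S_{w(1)}(y)+q^2\int_0^1\nabla_wS_{w(\zeta)}(y)\cdot\nabla_wS_w(x)\,d\zeta .$$
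Since $|z|(1+|q|)\le1$, differentiation gives
$$|\partial_z(z\Gamma)-S_w(x)S_w(y)|\le C(|q|+q^2),\qquad|\nabla_{q,w}\Gamma|\le C(1+q^2).$$
Sum over the units and replace $w_i$ by $W_i$. The first component of $\partial_z\Lambda$ then differs from $m_tK_x$ by at most $o(m_t)+C(\sqrt{m_t}\,|\theta-\theta^\circ|+|\mathbf q|^2)$. The first component of $\partial_\theta\Lambda$ has norm at most $C|z|(\sqrt{m_t}+|\mathbf q|^2)$. For the second component, $|\nabla f|\le C(\sqrt{m_t}+|\mathbf q|)$ and $\|\nabla^2f\|\le C(1+|\mathbf q|)$. As $T_t\le Cm_t$, (22) follows.

If $\theta_t$ satisfies the bound defining the region, then $|\gamma_te_t|\le C\gamma_t\sqrt{m_tT_t}\le C\eta_t=o(t^{-1/2})$. So $z=\gamma_te_t$ is admissible for large $t$.

*Step 3: two runs.* Fix $N$, and let $\mathcal A$ be the event that
$$\|f_t-\phi\|\le\varrho\quad\text{and}\quad|\theta_t-\theta^\circ|^2\le\delta^2T_t\tag{23}$$
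for all $t\ge N$. For large $n\ge N$, replace $\varepsilon_n$ by a fresh draw $\varepsilon_n'$ from its conditional law given $x_n$, and keep all other shocks. Mark the resulting run with primes. Put
$$Y_t=(f_t'-f_t,\ \theta_t'-\theta_t),\qquad H_t=Y_{t+1}-Y_t .$$
If both runs satisfy (23) in period $t\ge n$, then (22) gives
$$|H_t-\eta_t(e_t'-e_t)K_{x_t}|_*\le C\delta\eta_t\big(|e_t'-e_t|+|e_t||\theta_t'-\theta_t|\big).\tag{24}$$

The event $\mathcal D_n=\{x_n\in X_0,\ \varepsilon_n'\ne\varepsilon_n\}$ has a probability $p_*>0$ that does not depend on $n$. Since $Y_n=0$, (24) shows that for small $\delta$, on $\mathcal A\cap\mathcal D_n$,
$$Y_{n+1}\ne0,\qquad|Y_{n+1}^-|_*\le|Y_{n+1}^+|_*/2.\tag{25}$$

For $t>n$, let $E_t$ also condition on $\varepsilon_n'$. We have $e_t'-e_t=[(\alpha_t-1)(f_t'-f_t)](x_t)$, where $\alpha_t=\int_0^1G_p(f_t+\zeta(f_t'-f_t))\,d\zeta$ is uniformly bounded. While both runs satisfy (23), we have $\|\alpha_t-\alpha\|\le\delta$ and $E_te_t^2\le C$. Also $\|Kh\|\le\int|h|\,d\mu$. So (24) implies
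$$|E_tH_t-\eta_t\mathsf AY_t|_*\le C\delta\eta_t|Y_t|_*,\qquad E_t|H_t|_*^2\le C\eta_t^2|Y_t|_*^2.\tag{26}$$

*Step 4: the runs separate.* Let $\Theta(y)=\Theta_0(|y^-|_*^2/|y^+|_*^2)$, where $\Theta_0$ is smooth and nondecreasing, equals $0$ on $[0,1/4]$, and equals $1$ on $[1,\infty]$. Put $\Theta(0)=1$. For $y\ne0$ and all $h$,
$$\Theta(y+h)\le\Theta(y)+(\nabla\Theta(y),h)_*+C|h|_*^2/|y|_*^2 .$$
For $|h|_*\le|y|_*/2$ this is Taylor's formula. Otherwise it follows from $0\le\Theta\le1$ and $|\nabla\Theta(y)|_*\le C/|y|_*$.

Where $\nabla\Theta\ne0$, both $|y^+|_*$ and $|y^-|_*$ are comparable to $|y|_*$. By (21) and (26), $(\nabla\Theta(Y_t),E_tH_t)_*$ is thus at most a nonnegative multiple of $\rho_1-\rho_2+C\delta$. For small $\delta$ we conclude that
$$E_t\Theta(Y_{t+1})\le\Theta(Y_t)+C\eta_t^2 .$$
Start from (25), where $\Theta=0$. Stop as soon as either run violates (23) or $|Y_t^-|_*\ge|Y_t^+|_*$. In the second case $\Theta=1$, so by optional stopping that case has probability at most $C\sum_{t>n}\eta_t^2$.

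Suppose that the process never stops. Then $0<|Y_t|_*^2\le2|Y_t^+|_*^2$ throughout, and (26) gives $\sum|H_t|_*^2/|Y_t^+|_*^2<\infty$ almost surely. For large $t$,
$$\log|Y_{t+1}^+|_*-\log|Y_t^+|_*=\frac{(Y_t^+,H_t)_*}{|Y_t^+|_*^2}+O\Big(\frac{|H_t|_*^2}{|Y_t^+|_*^2}\Big).$$
The first term has conditional mean at least $(\rho_2-C\delta)\eta_t$ and summable conditional variances. Fix $\delta$ small enough for this mean to be positive and for the two earlier requirements. Then $|Y_t^+|_*\to\infty$. But $Y_t^+$ is a bounded linear function of $f_t'-f_t$, whose norm is at most $2\varrho$. So the process stops almost surely, and
$$P(\mathcal A\cap\mathcal A'\cap\mathcal D_n)\le C\sum_{t>n}\eta_t^2\to0 .$$

On the other hand, $\mathcal A$ can be approximated in probability by an event that depends on finitely many observations. For large $n$, that event approximates $\mathcal A'$ equally well and is independent of $\mathcal D_n$. The probability above therefore tends to $p_*P(\mathcal A)$, so $P(\mathcal A)=0$. As $N$ was arbitrary, Proposition 3.2 shows that almost surely $\|f_t-\phi\|>\varrho$ infinitely often.

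Finally, if $f_t$ converges, its limit lies in $\mathcal R$ by (12). Since $L^2(\mu)$ is separable, countably many of the open balls just constructed cover all unstable equilibria. Hence:

**Proposition 4.4.** *Let $G$ be continuously differentiable in $p$, and let $\operatorname{Var}(\varepsilon_t|x_t)>0$ almost surely. Under (6) and (7), every unstable equilibrium has an $L^2(\mu)$ neighborhood outside of which $f_t$ almost surely lies infinitely often. Almost surely, if $f_t$ converges in $L^2(\mu)$, its limit $\phi$ is an equilibrium and*
$$G_p(\phi(x),x)\le1\qquad\text{for $\mu$-almost every }x.$$

For fixed networks, Heinemann (2000, Section 4) reports the necessary condition $E[G_p]<1$, obtained in joint work with Lange. A growing network imposes a condition in almost every state. For example, take $G(p,x)=\alpha(x)\tanh p$ with $\alpha$ bounded, $E\alpha(x)<1$ and $\mu\{\alpha>1\}>0$. The equilibrium $\phi=0$ is exactly representable and passes the average test, but it is learned with probability zero.

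Return now to the cobweb model, where $\phi=g/(1-\alpha)$. There $r_t=(1-\alpha)(f_t-\phi)$ and $V_t-V(\phi)=\tfrac12(1-\alpha)\|f_t-\phi\|^2$. By (12) and the convergence of $V_t$, we have $f_t\to\phi$ almost surely on $B$. If $\alpha>1$, Proposition 4.4 then forces $P(B)=0$. Together with Proposition 3.3, this gives:

**Proposition 4.5.** *Consider the cobweb model with bounded measurable $g$, under (6) and (7). If $\alpha<1$, then $\|f_t-\phi\|\to0$ almost surely. If $\alpha>1$ and $\operatorname{Var}(\varepsilon_t|x_t)>0$ almost surely, then $\sup_t\operatorname{MSE}(f_t)=\infty$ almost surely.*

## 5. Conclusions

Once the network may grow, Heinemann's necessary condition for reaching a local optimum becomes a necessary and sufficient condition for learning the exact cobweb equilibrium, given nondegenerate noise. Dissipative nonlinear feedback does not prevent learning either. A unique equilibrium is learned almost surely, and under Assumption R the average squared forecast error reaches its lowest possible value with any number of equilibria.

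With several equilibria we have not shown that forecasts settle on a single one, or that the exceptional periods in Proposition 4.3 can be removed. We also do not know whether that proposition holds for Gaussian new weights. Gains with $\kappa\le3/4$ are not covered. Finally, the potential (5) relies on a static model with one endogenous variable, so lags or several interacting prices would require a further argument.

## References

Ash, T., 1989. Dynamic node creation in backpropagation networks. Connection Science 1, 365–375.

Ashwin, J., Beaudry, P., Ellison, M., 2025. Neural network learning for nonlinear economies. Journal of Monetary Economics, article 103723.

Auer, P., Herbster, M., Warmuth, M.K., 1996. Exponentially many local minima for single neurons. Advances in Neural Information Processing Systems 8.

Bach, F., 2017. On the equivalence between kernel quadrature rules and random feature expansions. Journal of Machine Learning Research 18(21), 1–38.

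Brandfonbrener, D., Bruna, J., 2020. Geometric insights into the convergence of nonlinear TD learning. International Conference on Learning Representations.

Bray, M.M., Savin, N.E., 1986. Rational expectations equilibria, learning, and model specification. Econometrica 54, 1129–1160.

Candès, E.J., 1999. Harmonic analysis of neural networks. Applied and Computational Harmonic Analysis 6, 197–218.

Chen, X., White, H., 1998. Nonparametric adaptive learning with feedback. Journal of Economic Theory 82, 190–222.

Cybenko, G., 1989. Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals and Systems 2, 303–314.

Drews, S., Kohler, M., 2023. Analysis of the expected $L_2$ error of an over-parametrized deep neural network estimate learned by gradient descent without regularization. arXiv:2311.14609.

Heinemann, M., 2000. Adaptive learning of rational expectations using neural networks. Journal of Economic Dynamics and Control 24, 1007–1026.

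Hornik, K., Stinchcombe, M., White, H., 1989. Multilayer feedforward networks are universal approximators. Neural Networks 2, 359–366.

Jacot, A., Gabriel, F., Hongler, C., 2018. Neural tangent kernel: convergence and generalization in neural networks. Advances in Neural Information Processing Systems 31.

Ji, Z., Li, J.D., Telgarsky, M., 2021. Early-stopped neural networks are consistent. arXiv:2106.05932.

Jin, C., Ge, R., Netrapalli, P., Kakade, S.M., Jordan, M.I., 2017. How to escape saddle points efficiently. International Conference on Machine Learning.

Kuan, C.-M., White, H., 1994. Adaptive learning with nonlinear dynamics driven by dependent processes. Econometrica 62, 1087–1114.

Marcet, A., Sargent, T.J., 1989. Convergence of least squares learning mechanisms in self-referential linear stochastic models. Journal of Economic Theory 48, 337–368.

Minsker, S., 2017. On some extensions of Bernstein's inequality for self-adjoint operators. Statistics and Probability Letters 127, 111–119. Numbering as in arXiv:1112.5448.

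Pemantle, R., 1990. Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability 18, 698–712.

Robbins, H., Siegmund, D., 1971. A convergence theorem for non negative almost supermartingales and some applications. In: Rustagi, J.S. (Ed.), Optimizing Methods in Statistics. Academic Press, 233–257.

Rudi, A., Rosasco, L., 2017. Generalization properties of learning with random features. Advances in Neural Information Processing Systems 30.

Stein, E.M., 1970. Singular Integrals and Differentiability Properties of Functions. Princeton University Press.

White, H., 1990. Connectionist nonparametric regression: multilayer feedforward networks can learn arbitrary mappings. Neural Networks 3, 535–549.
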